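# Can Graph Neural Networks Approximately Count Substructures?

Claude

*Autonomous unpublished manuscript*

## Abstract

A trained graph neural network (GNN) returns an estimate of a substructure count, whereas the known characterizations of expressive power concern exact counts. We ask whether tolerating a relative error makes more patterns countable, as it does for general algorithms. For models bounded by a level of the Weisfeiler–Leman hierarchy, we prove that it does not. For every $k$ there is $c_k>0$ such that, for **every** pattern with vertex cover number $\tau\ge 1/c_k$, two graphs indistinguishable by $k$-WL have subgraph-counts that differ by a factor of at least $e^{c_k\tau}$. Since $k$-WL counts exactly when $\tau<k$, a class of patterns can be counted within a constant factor at some fixed order if and only if it can be counted exactly at some fixed order. The result is unconditional and assumes no closure property of the class.

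## 1 Introduction

Counting substructures has become a standard measure of the expressive power of GNNs. Chen, Chen, Villar and Bruna [7] proposed this measure and proved that Message Passing Neural Networks (MPNNs) and second-order Invariant Graph Networks (2-IGNs) can count stars but no connected induced pattern on three or more nodes. They asked for a better description of what the $k$-Weisfeiler–Leman test ($k$-WL) and $k$-IGNs can count.

For exact counting, this question has been answered. Following Arvind et al. [3], Neuen [19] showed that $k$-WL determines the subgraph-count of a pattern if and only if all its homomorphic images have treewidth less than $k$. Lanzinger and Barceló [16] treated general linear combinations of counts, and Zhang et al. [23] treated further architectures. For a class of patterns, Neuen's condition holds for some $k$ precisely when the class has bounded vertex cover number [8].

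These impossibility results produce indistinguishable graphs with *unequal* counts. They leave open whether a network can always come within one percent of the answer, which would suffice in most applications. There is good reason to expect approximation to be easier. Under standard complexity assumptions, the vertex cover number also governs exact counting by general algorithms [9]. Yet color coding approximately counts all patterns of bounded treewidth, including paths, cycles and trees, in time polynomial in the graph with an exponent independent of the pattern's size [1, 4]. Moreover, GNNs often count accurately on real datasets [20], and a fixed level of the WL hierarchy detects matchings of every size [2]. Atserias and Dawar [5] proved inapproximability results against WL for particular optimization problems, but these do not classify patterns.

In this work we determine which classes of unattributed patterns can be approximately counted. Our main contributions are:

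1. We prove that the worst-case multiplicative error of $k$-WL is at least exponential in the vertex cover number, for every pattern whose vertex cover number is large enough. Approximate and exact counting therefore have the same boundary (Theorem 3.1 and Corollary 3.2).
2. For sparse patterns without large stars, including all bounded-degree patterns without isolated nodes, we obtain an error exponential in the number of nodes, on graphs no larger than the pattern (Theorem 3.4). The proof makes a permanent appear in the number of embeddings of an arbitrary such pattern.
3. For patterns made mostly of large stars, we prove that $k$-WL cannot even decide whether the count is zero (Theorem 3.5).

## 2 Framework

### 2.1 Patterns, counts and $k$-WL

Graphs are finite, simple and undirected. Node colors occur only in auxiliary constructions. The *subgraph-count* $\mathsf C_S(G;H)$ is the number of subgraphs of $G$, not necessarily induced, that are isomorphic to the pattern $H$. We write $\hom(H,G)$ for the number of homomorphisms and $\mathrm{inj}(H,G)$ for the number of injective ones, which we call *embeddings*. Thus $\mathrm{inj}(H,G)=|\mathrm{Aut}(H)|\,\mathsf C_S(G;H)$. We write $\tau(H)$ for the minimum size of a vertex cover and $\mathrm{iso}(H)$ for the number of isolated nodes.

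We index $k$-WL as in [7], so that $k\ge2$ and 2-WL has the power of color refinement. Write $G\equiv_kG'$ if $k$-WL does not distinguish $G$ from $G'$. This holds if and only if the graphs satisfy the same sentences of $k$-variable counting logic [6]. It also holds if and only if $\hom(F,G)=\hom(F,G')$ for all $F$ of treewidth less than $k$ [12, 13].

### 2.2 Approximate counting

**Definition 2.1.** For a nonnegative graph parameter $Z$ that is not identically zero, let
$$\mathrm{gap}_k(Z)=\sup\left\{\frac{Z(G)}{Z(G')}:\ G\equiv_kG',\ Z(G)>0\right\},$$
where a positive number divided by zero is $\infty$. For a pattern $H$, let $\mathrm{gap}_k(H)=\mathrm{gap}_k(\mathrm{inj}(H,\cdot))$.

A function $f$ *counts $H$ within a factor $\rho$* if $\rho^{-1}\mathsf C_S(G;H)\le f(G)\le\rho\,\mathsf C_S(G;H)$ for all $G$. We say that $k$-WL does so if some $\equiv_k$-invariant function does. This is equivalent to $\mathrm{gap}_k(H)\le\rho^2$, because the best prediction on an equivalence class is the geometric mean of the largest and smallest counts in it.

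## 3 Approximate substructure counting by $k$-WL

**Theorem 3.1.** For every $k\ge2$ there is $c_k>0$ such that, for every pattern $H$:

1. if $\tau(H)<k$, then $\mathrm{gap}_k(H)=1$;
2. if $\tau(H)\ge1/c_k$, then $\mathrm{gap}_k(H)\ge e^{c_k\tau(H)}$.

The first part is known [3, 8, 19]. The second is our main result and is proved in Appendix E. Together they give the following classification.

**Corollary 3.2.** For any class $\mathcal P$ of patterns, the following are equivalent.

1. The vertex cover number is bounded on $\mathcal P$.
2. For some $k$, $k$-WL counts every pattern in $\mathcal P$ exactly.
3. For some $k$ and $\rho$, $k$-WL counts every pattern in $\mathcal P$ within a factor $\rho$.
4. For some $k$ and some function $h(\tau)=o(\tau)$, $k$-WL counts every $H\in\mathcal P$ within a factor $e^{h(\tau(H))}$.

The proof of Theorem 3.1 reduces an arbitrary pattern to one of three situations.

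### 3.1 Patterns of large treewidth

The first situation is a short consequence of Neuen's theorem, proved in Appendix B.

**Proposition 3.3.** If $H$ has treewidth at least $k$, then $\mathrm{gap}_k(H)=\infty$.

If $H$ has treewidth less than $k$, then $k$-WL determines $\hom(H,\cdot)$. Any gap must then come from the requirement that an embedding be injective. This is the range in which color coding succeeds, and it accounts for the rest of our work.

### 3.2 Sparse patterns without large stars

Our reductions replace a pattern by a family of patterns. For a finite multiset $\mathcal J$ of graphs, let $Z_{\mathcal J}(G)=\sum_{J\in\mathcal J}\mathrm{inj}(J,G)$.

**Theorem 3.4.** For all integers $k,C\ge2$ there is $c>0$ with the following property. Let $n\ge1/c$, and let $\mathcal J$ be a nonempty multiset of at most $C^n$ graphs on $n$ nodes. Suppose that every $J\in\mathcal J$ has at most $Cn$ edges and satisfies
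$$\mathrm{iso}(J-S)\le C|S|\qquad\text{for all }S\subseteq V(J).\tag{1}$$
Then there are $n$-node graphs $G\equiv_kG'$ with $Z_{\mathcal J}(G)>0$ and $Z_{\mathcal J}(G)\ge e^{cn}Z_{\mathcal J}(G')$.

For example, the numbers of Hamiltonian cycles, of triangle factors and of copies of any given bounded-degree spanning tree all have exponential gaps.

The proof is given in Appendix C. Like Curticapean and Marx [9], we find a matching problem inside the pattern. Their reduction removes unwanted embeddings by inclusion–exclusion, which does not preserve approximation. We instead choose an extremal local configuration of the pattern and build gadgets from it. Extremality makes unwanted embeddings rare, and each gadget that is filled as intended contributes a number of perfect matchings as a factor.

### 3.3 Patterns made of large stars

Condition (1) fails when many leaves hang from few nodes. In the basic case of this kind we obtain a stronger conclusion, proved in Appendix D. A *star forest* is a disjoint union of stars and isolated nodes.

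**Theorem 3.5.** For all $k\ge2$ and $w\ge1$ there are $\varepsilon>0$ and $D$ with the following property. Let $H$ have treewidth at most $w$, and let $\tau=\tau(H)\ge D$. Suppose that at least $\tau/2$ nodes have degree at least $D$, and that $H-K$ is a star forest for some set $K$ with $|K|\le\varepsilon\tau$. Then there are graphs $G\equiv_kG'$ such that $G$ contains $H$ and $G'$ does not.

## 4 Message Passing Neural Networks and Invariant Graph Networks

MPNNs are $\equiv_2$-invariant [18, 22], $k$-IGNs are $\equiv_k$-invariant [7, 15], and the matrix-multiplication networks of [17] are $\equiv_3$-invariant. These statements hold for all depths, widths and weights.

**Corollary 4.1.** If $\tau(H)\ge1/c_k$, then no $k$-IGN, and no other $\equiv_k$-invariant model, counts $H$ within a factor smaller than $e^{c_k\tau(H)/2}$.

This also covers MPNNs that receive the counts of a fixed finite list of substructures as features, since such features are definable with a bounded number of variables. It does not cover models that receive node identifiers or a random coloring, as in the colorful path problem studied in [10]. The comparison with color coding shows that breaking symmetry is essential to its advantage.

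## 5 Conclusions

We have shown that, at the level of classes of patterns, models of bounded WL order can approximate only what they can count exactly. General algorithms and the WL hierarchy share the vertex cover boundary for exact counting, but they separate once error is allowed.

The result concerns relative error in the worst case. Our proof uses compactness and gives no explicit value of $c_k$. It remains open to find the least order that achieves a given factor for a given pattern, to treat attributed patterns, and to classify the patterns whose presence as a subgraph can be detected.

## A Preliminaries

### A.1 Constructions that preserve equivalence

A construction $F\mapsto\Phi(F)$ on colored graphs has *rank $r$* if it has the following form. The nodes of $\Phi(F)$ are pairs $(X,a)$, where $X\subseteq V(F)$, $|X|\le r$, and $a$ belongs to a fixed finite set of labels. Whether $(X,a)$ is present, and its color, depend only on $a$ and the isomorphism type of $F[X]$. Adjacency of $(X,a)$ and $(X',a')$ depends only on the labels and the isomorphism type of $F[X\cup X']$ with $X$ and $X'$ marked. Nodes with $X=\emptyset$ form a fixed part of the graph.

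**Lemma A.1.** If $\Phi$ has rank $r\ge1$ and $F\equiv_{kr}F'$, then $\Phi(F)\equiv_k\Phi(F')$.

*Proof.* This is the usual translation of formulas under an interpretation. Split into cases according to labels and set sizes, and replace each variable by at most $r$ variables. A count of $s$-element sets is a count of tuples of distinct nodes divided by $s!$, and counts of tuples are expressible by nested counting quantifiers. A $k$-variable sentence about $\Phi(F)$ thus becomes a $kr$-variable sentence about $F$. ∎

### A.2 Cai–Fürer–Immerman graphs and perfect matchings

Let $\Lambda$ be a connected cubic graph with $g$ nodes. We call its nodes *sites* and its edges *links*, and we write $E(i)$ for the links at site $i$. For $\pi\in\mathbb F_2^{V(\Lambda)}$, the graph $\Lambda^\pi$ has:

- two *link nodes* $e_0,e_1$ for each link $e$;
- four *site nodes* $(i,\sigma)$ for each site $i$, where $\sigma\in\mathbb F_2^{E(i)}$ and $\sum_e\sigma_e=\pi_i$;
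- an edge from $(i,\sigma)$ to $e_{\sigma_e}$ for each $e\in E(i)$.

Nodes are colored by their site or link. By [6], the colored isomorphism type depends only on $\sum_i\pi_i$, and for every $k$ one can choose $\Lambda$ so that all the $\Lambda^\pi$ are $\equiv_k$-equivalent.

Call a family of vectors $\sigma^i\in\mathbb F_2^{E(i)}$ *complementary* if $\sigma^i_e+\sigma^j_e=1$ for each link $e=ij$. Fix one such family and set $\pi_i=\sum_e\sigma_e^i$. Let $\Lambda^+=\Lambda^\pi$, and obtain $\Lambda^-$ by changing one coordinate of $\pi$. All complementary families have the same total parity. Hence:

$(*)$ In $\Lambda^+$ one can choose one node per site so that their neighborhoods partition the link nodes. In $\Lambda^-$, every choice of one node per site leaves some link node without a chosen neighbor.

Write $\mathrm{pm}(F)$ for the number of perfect matchings of $F$. The construction in the next lemma is due to Dawar and Wilsenach [11], apart from the final amplification and subdivision.

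**Lemma A.2.** For every $k$ there are bipartite graphs $F\equiv_kF'$, colored by their sides, with $\mathrm{pm}(F)\ge4\,\mathrm{pm}(F')>0$. Both arise from simple bipartite graphs by replacing every edge with a path of length five.

*Proof.* Choose $\Lambda$ with $\Lambda^+\equiv_{2k}\Lambda^-$. At each site add one node adjacent to the four site nodes. Classify perfect matchings by how many nodes of each link are matched into each of its two sites.

Suppose that both nodes of some link $ij$ are matched into site $i$. The edges from this link to site $j$ are then unused. Interchanging their link ends amounts to changing $\pi_j$, so this class has the same size in both graphs.

In the remaining class, the link nodes matched into the sites form a complementary family $(\sigma^i)$. Put $\chi_i=1$ if $\sum_e\sigma^i_e=\pi_i$, and $\chi_i=-1$ otherwise. If $\chi_i=1$, one site node is adjacent to all three selected link nodes and the other three are adjacent to one each, which gives four local matchings. If $\chi_i=-1$, the selected nodes lie on a 6-cycle with three site nodes, which gives two. The class therefore has size
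$$\sum_{(\sigma^i)}\prod_i(3+\chi_i)=2^{|E(\Lambda)|}(3^g\pm1),$$
with sign $+$ for $\Lambda^+$ and $-$ for $\Lambda^-$. Indeed, the term of a nonempty proper set of sites cancels when we flip a link leaving that set.

The two graphs thus have different positive numbers of perfect matchings. Taking enough disjoint copies makes the ratio at least four. Replacing edges by paths of length five preserves these numbers and is a construction of rank two. ∎

### A.3 Graphs of bounded treewidth

We use the following standard facts (see, e.g., [14] for the third).

**Lemma A.3.** Let $H$ have treewidth at most $w$, let $K\subseteq V(H)$, and put $\kappa=2^w+w$.

1. Every subgraph of $H$ with $s$ nodes has at most $ws$ edges, and $H$ contains no $K_{w+1,w+1}$.
2. At most $w|K|$ nodes outside $K$ have more than $w$ neighbors in $K$.
3. There are at most $\kappa|K|+1$ distinct sets $N(v)\cap K$ with $v\notin K$.

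*Proof.* Minors of $H$ are $w$-degenerate, which gives the first statement. If $s$ nodes are as in the second, then $(w+1)s\le w(s+|K|)$.

For the third, process the nodes outside $K$ in turn. Whenever a node has two currently nonadjacent neighbors in $K$, use it to create an edge between them. The resulting graph on $K$ is a minor of $H$, so at most $w|K|$ nodes are used. Every other set $N(v)\cap K$ is a clique in this graph, and there are at most $2^w|K|+1$ cliques. ∎

## B Proof of Proposition 3.3 (patterns of large treewidth)

Neuen [19], confirming a conjecture of Roberson [21] for bounded treewidth, proved that if $H$ has treewidth at least $k$, then there are $F\equiv_kF'$ with $\hom(H,F)>\hom(H,F')$. Homomorphism counts are multiplicative under categorical products. Hence the $j$th powers of $F$ and $F'$ are equivalent, and the ratio of their counts is raised to the power $j$.

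Now replace every node by $N$ nonadjacent twins. This preserves equivalence by Lemma A.1. The number of embeddings of $H$, divided by $N^{|V(H)|}$, tends to the homomorphism count before the replacement. Let $N\to\infty$ and then $j\to\infty$. ∎

## C Proof of Theorem 3.4 (sparse patterns without large stars)

Suppose that the theorem fails for some $k$ and $C$. Then there are families $\mathcal J=\mathcal J_n$ satisfying its hypotheses, for an unbounded sequence of $n$, and numbers $\lambda=\lambda_n=o(n)$, such that
$$Z_{\mathcal J}(G)\le e^{\lambda}Z_{\mathcal J}(G')\quad\text{for all $n$-node graphs }G\equiv_kG'.\tag{2}$$
By increasing $\lambda$, we may assume $\lambda\ge n/\sqrt{\log n}$. Asymptotic notation refers to this sequence.

### C.1 Abundant templates

A *template* is a finite bipartite graph whose two sides are called *slots* and *hubs*. A *realization* of a template $T$ in a graph $L$ is an injection $\phi:V(T)\to V(L)$ such that
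$$\phi(N_T(u))=N_L(\phi(u))\quad\text{for every slot }u.$$
Thus a slot displays the entire neighborhood of its image, while the image of a hub may have further neighbors. For nonempty $T$, let $p_T(L)$ be the largest number of realizations with pairwise disjoint images, and define
$$\rho_n(T)=\max_{J\in\mathcal J,\ S\subseteq V(J)}\frac{p_T(J-S)}{|S|+\lambda}.$$

There are countably many templates. After passing to a diagonal subsequence, each $\rho_n(T)$ either stays bounded or tends to infinity. In the second case we call $T$ *abundant*.

Deleting a slot or an isolated hub preserves abundance, and hence so does deleting a component. We call a sequence of such deletions a *restriction*. By (1), a single isolated slot is not abundant.

**Lemma C.1.** Some star, consisting of one slot and its adjacent hubs, is abundant.

*Proof.* Suppose not, and fix $J\in\mathcal J$. At least $n/2$ nodes of $J$ have degree at most $4C$. Call them light.

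Start with $S_0=\emptyset$. In $J-S_i$, choose a maximal disjoint family of closed neighborhoods of light nodes, and add their nodes to $S_i$ to form $S_{i+1}$. These neighborhoods realize finitely many stars, so $|S_{i+1}|=O(|S_i|+\lambda)$. In each round, every remaining light node is deleted or loses a neighbor. All light nodes therefore lie in $S_{4C+1}$, which has size $O(\lambda)=o(n)$. This is a contradiction. ∎

### C.2 An extremal template

A connected template is *rigid* if no template obtained from it by deleting a nonempty set of edges is abundant. A single hub is rigid.

An *extension* is a connected abundant template $T$ with a distinguished slot $u$ such that every component of $T-u$ is rigid. These components are its *branches*, and the set of neighbors of $u$ in a branch is the *port* of that branch. Extensions exist by Lemma C.1, and each has at least one branch.

Choose an extension that lexicographically minimizes
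$$(\beta,x,d)=(\text{number of branches},\ \text{smallest port size},\ \text{degree of }u).$$
Restriction and minimality give the following.

**Lemma C.2.** Let $T$ be abundant, and let $u$ be a slot such that all components of $T-u$ are rigid. Then $u$ has neighbors in at least $\beta$ components. If it has neighbors in exactly $\beta$, then it has at least $x$ neighbors in each of them. If, in addition, it has exactly $x$ in one of them, then its degree is at least $d$.

Let $\mathcal B$ be the finite list of branches of the chosen extension, with their ports. Fix a branch $U_0\in\mathcal B$ whose port $X$ has size $x$.

A *petal* consists of $\beta-1$ disjoint copies of members of $\mathcal B$, with repetition allowed and with ports of total size $d-x$, together with a *stem* slot adjacent to exactly these ports. A *flower* consists of $U_0$ and zero or more disjoint petals, with every stem also joined to all of $X$. The chosen extension is an abundant flower with one petal.

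**Lemma C.3.** Every flower is rigid, and the number of petals in an abundant flower is bounded.

*Proof.* Consider an abundant spanning subgraph of a flower. Restricting to each copy of a branch shows that all edges in that copy are present. Keep one stem and delete the others. The remaining stem can meet at most $\beta$ components, and it has at most $x$ neighbors in $U_0$. By Lemma C.2 it retains all $d$ of its edges. This proves rigidity.

Now take an abundant flower with $\ell$ petals. For large $n$ it has $p\ge|S|+\lambda$ disjoint realizations in some $J-S$. Add their images of $X$ to $S$, obtaining $S'$ with $|S'|+\lambda\le(x+1)p$. In $J-S'$ we then have $\ell p$ disjoint realizations of petals.

There are finitely many petals up to isomorphism, and none is abundant, because its stem meets only $\beta-1$ rigid components. Hence $\ell p\le C'(|S'|+\lambda)$ for a constant $C'$ independent of the flower. So $\ell\le C'(x+1)$. ∎

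Fix an abundant flower $T^*$ with the largest possible number $\ell\ge1$ of petals. Let $P$ be one of its petals, and let $U=T^*-P$. Then $U$ is a flower, so it is rigid.

### C.3 The gadget

Let $F$ be either graph from Lemma A.2, with sides $A$ and $B$. Both sides have the same size $t$, which is also the same for the two graphs. Define a template $\Gamma(F)$ as follows:

- for each $a\in A$, take a copy of $P$ with stem $u_a$;
- for each $b\in B$, take a copy $U_b$ of $U$, with its copy $X_b$ of $X$;
- for each edge $ab$ of $F$, join $u_a$ to all of $X_b$.

A perfect matching of $F$ selects a spanning subgraph of $\Gamma(F)$ consisting of $t$ disjoint copies of $T^*$. Call these subgraphs *clean*.

**Lemma C.4.** Every abundant spanning subgraph $T$ of $\Gamma(F)$ that is not clean has at most $t-1$ components.

*Proof.* By rigidity, $T$ contains all edges not incident with the slots $u_a$. Deleting these slots leaves $\beta t$ rigid components: the $U_b$, and $\beta-1$ private branches for each $a$. Let $j_a$ be the number of these components that $u_a$ meets in $T$. By Lemma C.2, $j_a\ge\beta$. Call $a$ *tight* if $j_a=\beta$.

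*A tight slot uses whole ports.* Suppose that $a$ is tight. It meets $h\ge1$ of the $U_b$ and omits $h-1$ of its private branches. By Lemma C.2, it is adjacent to all of $X_b$ whenever it meets $U_b$, and its degree is at least $d$. Each omitted port has size at least $x$, so its degree is at most
$$hx+(d-x)-(h-1)x=d.$$
It therefore has degree $d$ and uses the whole port of each component it meets.

*Two tight slots cannot meet the same $U_b$.* Suppose that they do. Since $F$ has no 4-cycle, they meet no other common component. Restrict $T$ to these two slots and the components they meet, and delete the petals of every $U_{b'}$ with $b'\ne b$. The result is an abundant flower with $(\ell-1)+2$ petals, contradicting the choice of $\ell$.

*Counting components.* Let $F_T$ be the subgraph of $F$ in which $ab$ is an edge when $u_a$ meets $U_b$, and let $z$ be its cycle rank. Contract each of the $\beta t$ components to a node and merge parallel edges. The resulting graph has $(\beta+1)t$ nodes and $\sum_aj_a$ edges. Its cycle rank is $z$, since private branches become nodes of degree at most one. So the number of components of $T$ is
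$$t-\sum_{a\in A}(j_a-\beta)+z.\tag{3}$$

Let $f$ be the number of subdivided edges of $F$ whose entire path of length five lies in $F_T$. Each such path has two internal nodes in $A$ with a common neighbor, and at least one of them is not tight. Thus $\sum_a(j_a-\beta)\ge f$. On the other hand, $z\le\max(0,f-1)$. If any $a$ is not tight, (3) is therefore at most $t-1$.

If every $a$ is tight, then each $u_a$ meets at least one $U_b$, and each $U_b$ is met at most once. Hence $F_T$ is a perfect matching and $T$ is clean. ∎

### C.4 Counting embeddings

Let $F,F'$ be the pair from Lemma A.2. The templates $\Gamma(F)$ and $\Gamma(F')$ have the same number $q=t|V(T^*)|$ of nodes, independent of $n$.

Since $T^*$ is abundant, there are $J^*\in\mathcal J$, a set $S^*$ of size $y$, and an integer $m$ such that $J^*-S^*$ contains $mt$ disjoint realizations of $T^*$ and
$$m/(y+\lambda)\longrightarrow\infty.\tag{4}$$
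In particular, $y+mq\le n$, and $m\ge n/\sqrt{\log n}$ for large $n$.

For $0\le i\le m$, define an $n$-node graph $G_i$. Take $m$ disjoint gadgets, the first $i$ equal to $\Gamma(F)$ and the others equal to $\Gamma(F')$. Add a set $Y$ of $y$ nodes and $n-y-mq$ further nodes. Make all nodes other than the slots into a clique, and join $Y$ to every slot. By Lemma A.1, $G_i\equiv_kG_0$.

An embedding of $J\in\mathcal J$ into $G_i$ is a bijection. Let $S$ be the preimage of $Y$. The *profile* of a gadget is the spanning subgraph of its template formed by the images of edges of $J$. The inverse of the embedding realizes all the profiles disjointly in $J-S$. Conversely, given $J$, a set $S$ of size $y$, and disjoint realizations of profiles for all gadgets, there are exactly
$$W=y!\,(n-y-mq)!$$
ways to complete the embedding. Below, embeddings are counted over all $J\in\mathcal J$.

**Lemma C.5.** For large $n$, at least half of the embeddings into $G_0$ have at least $3m/4$ clean profiles.

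*Proof.* Fix a clean profile in each gadget. Distributing the $mt$ realizations of $T^*$ in $J^*-S^*$ among their components gives
$$Z_{\mathcal J}(G_0)\ge(mt)!\,W=n^{mt-o(m)}W.\tag{5}$$

In any embedding, call a gadget *exceptional* if its profile is not abundant or if it receives a node of degree greater than $\log n$ in $J$. There are finitely many possible profiles, so the first kind occurs $O(y+\lambda)$ times. The second kind occurs at most $2Cn/\log n$ times. By (4), there are $o(m)$ exceptional gadgets, uniformly over all embeddings.

There are $e^{O(n)}=n^{o(m)}$ choices for $J$, $S$, the profiles and the set of exceptional gadgets. An exceptional gadget can be filled in at most $n^q$ ways. Any other gadget, with a profile of $s$ components, can be filled in at most $n^s(\log n)^q$ ways: choose one node for each component and follow a spanning forest. By Lemma C.4, $s\le t$, and $s\le t-1$ unless the profile is clean.

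The number of embeddings with more than $m/4$ profiles that are not clean is therefore at most $n^{mt-m/4+o(m)}W$. This is negligible compared with (5). ∎

Put $i=\lfloor m/4\rfloor$. Permuting the gadgets gives automorphisms of $G_0$. By Lemma C.5, the fraction of embeddings into $G_0$ whose first $i$ profiles are clean is thus at least
$$\frac12\prod_{j=0}^{i-1}\frac{3m/4-j}{m-j}\ge2^{-i-1}.$$

All clean profiles, in either kind of gadget, are isomorphic templates. The number of embeddings with prescribed clean profiles in the first $i$ gadgets is therefore independent of those profiles, and is the same in $G_i$ as in $G_0$. It follows that
$$Z_{\mathcal J}(G_i)\ge\left(\frac{\mathrm{pm}(F)}{\mathrm{pm}(F')}\right)^i2^{-i-1}Z_{\mathcal J}(G_0)\ge2^{i-1}Z_{\mathcal J}(G_0)>0.$$
Since $i/\lambda\to\infty$, this contradicts (2). ∎

## D Proof of Theorem 3.5 (patterns made of large stars)

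*Proof intuition.* We measure how many nodes can be covered by the neighborhoods of a few centers. Replacing some centers by CFI sites lets one graph retain $H$, while the other loses coverage. Since $K$ may already cover the leaves several times, we count coverage up to a suitable multiplicity.

For a graph $L$ and positive integers $r,\theta$, define
$$\mathrm{val}_L(T)=\sum_{v\in V(L)}\min\{r,|N(v)\cap T|\}-\theta|T|,\qquad \Psi(L)=\max_{T\subseteq V(L)}\mathrm{val}_L(T).$$
If $L$ contains $H$, then $\Psi(L)\ge\Psi(H)$. It suffices to construct $G\equiv_kG'$ such that $G$ contains $H$ and $\Psi(G')<\Psi(H)$ for some $r,\theta$.

**Constants.** Choose $\Lambda$ with $g$ sites and $\Lambda^+\equiv_k\Lambda^-$. Let $\kappa$ be as in Lemma A.3, and put $\eta=1/(8wg)$ and $\varepsilon=\eta/(2\kappa+2)$. Set $M_0=1$, and choose multiples of four $M_1<\dots<M_w$ satisfying
$$\eta M_r/4>w(5+3\kappa M_{r-1}).\tag{6}$$
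In particular, $M_r/4\ge w+3$. Finally, take $D\ge\max\{2/\eta,\ 24w(2+3\kappa M_w)\}$.

**Choosing the stars.** Choose a center in each component of $H-K$ that has an edge. There are at most $\tau$ centers. Call all other nodes outside $K$ *leaves*, and partition the leaves into *classes* with equal neighborhoods in $H$. The centers and $K$ form a vertex cover of size at most $2\tau$, so there are at most $3\kappa\tau$ classes by Lemma A.3.

A node of degree at least $D$ that is not a center lies in $K$ or has more than $w$ neighbors in $K$. There are at most $(w+1)|K|\le\tau/6$ such nodes. Hence at least $\tau/3$ centers have degree at least $D$.

The centers, $K$, and the classes of size less than $M_w$ together contain at most $(2+3\kappa M_w)\tau$ nodes. In the subgraph that they induce, at most $\tau/12$ nodes have degree at least $D$. So at least $\tau/4$ centers are adjacent to a class of size at least $M_w$. Such a class has fewer than $w$ neighbors in $K$, since $H$ contains no $K_{w+1,w+1}$.

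For $0\le r\le w$, let $R_r$ be the set of centers adjacent to a class that has size at least $M_r$ and fewer than $r$ neighbors in $K$. Then $R_0=\emptyset$ and $|R_w|\ge\tau/4$. Fix $r\ge1$ with $|R_r\setminus R_{r-1}|\ge\tau/(4w)$, and put $\theta=M_r/4$.

For each center in $R_r\setminus R_{r-1}$, select an adjacent class of size at least $4\theta$ with exactly $r-1$ neighbors in $K$. Form disjoint groups of $g$ centers whose selected classes have the same neighborhood in $K$. By Lemma A.3, we obtain $m$ groups, where
$$m\ge2\eta\tau-(\kappa|K|+1)\ge|K|+\eta\tau.\tag{7}$$

**The two graphs.** In each group, identify the centers with the sites of $\Lambda$, and let $Q$ be the common neighborhood in $K$ of the selected classes. Obtain $G$ from $H$ as follows.

1. Delete $3\theta$ leaves from the selected class of each center in a group.
2. Replace each such center by its four site nodes in $\Lambda^+$. These copies inherit its adjacencies to all remaining nodes and to their copies.
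3. In each group, add a *bunch* of $\theta$ nodes for every link node of $\Lambda^+$. Join the bunch to $Q$ and to the site nodes adjacent to that link node.

Define $G'$ in the same way using $\Lambda^-$. Lemma A.1 gives $G\equiv_kG'$. By $(*)$, $G$ contains $H$: map each grouped center to its chosen site node, and its deleted leaves to the three adjacent bunches. In each group, the number of bunch nodes equals the number $3\theta g$ of deleted leaves.

**Bounding $\Psi(G')$.** Start with an optimal set for $G'$ and add $K$, losing at most $\theta|K|$ in value. Remove all bunch nodes from the set. This loses nothing, since their degree is $r+3\le\theta$. If the set contains no copy of some grouped center, add one. This also loses nothing, since at least $\theta$ remaining leaves of its selected class gain one each.

We obtain a set $T'$ with $\mathrm{val}_{G'}(T')\ge\Psi(G')-\theta|K|$. Let $T\subseteq V(H)$ be its image when copies are identified. We compare the two values.

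- The nodes of $K$, the centers and their copies contribute at most $5w\tau$ to the sum for $G'$.
- A remaining leaf can contribute more in $G'$ than in $H$ only if its center is grouped and it has fewer than $r-1$ neighbors in $K$. Its class then has size less than $M_{r-1}$, because the center is not in $R_{r-1}$. The total gain from these leaves is at most $3w\kappa M_{r-1}\tau$.
- Every deleted leaf contributes $r$ in $H$, and every bunch node contributes at most $r$ in $G'$.
- Each group incurs a further loss of at least $\theta$. Either $T'$ contains two copies of one of its centers and pays for the extra copy, or it contains exactly one copy per site. In the second case, by $(*)$, all nodes of some bunch contribute only $r-1$.

Consequently,
$$\Psi(G')\le\Psi(H)+\theta|K|+w(5+3\kappa M_{r-1})\tau-\theta m<\Psi(H),$$
where the last inequality uses (6) and (7). ∎

## E Proof of Theorem 3.1 (all patterns)

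For the first part, $\mathrm{inj}(H,\cdot)$ is a linear combination of the homomorphism counts of quotients of $H$ [8]. Every such quotient has vertex cover number, and hence treewidth, at most $\tau(H)<k$. So the count is $\equiv_k$-invariant.

For the second part we need two reductions. Both take a leading coefficient of an embedding count, an operation that preserves ratios. Let $h_D(J)$ be the number of nodes of $J$ with degree at least $D$.

**Lemma E.1.** Let $\mathcal J$ be a finite nonempty multiset of graphs with the same number of nodes, and let $D\ge1$. There is a nonempty multiset $\mathcal J'$ of induced subgraphs of its members, all with the same number $n'$ of nodes, such that:

1. $\mathrm{gap}_k(Z_{\mathcal J})\ge\mathrm{gap}_k(Z_{\mathcal J'})$ for every $k$;
2. $\mathrm{iso}(J'-S')\le D|S'|$ for all $J'\in\mathcal J'$ and $S'\subseteq V(J')$;
3. $n'\ge\min_{J\in\mathcal J}(\tau(J)-h_D(J))$ and $|\mathcal J'|\le\sum_{J\in\mathcal J}2^{h_D(J)}$.

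*Proof.* Choose a pair $(J,S)$ maximizing $\mathrm{iso}(J-S)-D|S|$. Put $b=|S|$ and $i=\mathrm{iso}(J-S)$. For every maximizing pair with $|S|=b$, put into $\mathcal J'$ the graph obtained from $J-S$ by deleting its isolated nodes.

Comparing $S$ with $S\cup S'$ proves the second statement. Every node of a maximizing set $S$ has degree at least $D$, since otherwise removing it from $S$ would increase the objective. Also, $S\cup V(J')$ is a vertex cover of $J$. These two facts prove the third statement.

Given a graph $F$, add $N$ isolated nodes and then $b$ nodes adjacent to all other nodes. Call the result $F_N$. In an embedding of $J$ into $F_N$, let $S$ be the preimage of the last $b$ nodes. Only isolated nodes of $J-S$ can be mapped to the $N$ added nodes. There are at most $i$ of them, with equality only for a maximizing pair with $|S|=b$. Hence
$$\lim_{N\to\infty}N^{-i}Z_{\mathcal J}(F_N)=b!\,Z_{\mathcal J'}(F).$$
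The construction has rank one, so the first statement follows. ∎

**Lemma E.2.** Let $H$ have treewidth at most $w$, where $w\ge1$, and let $\tau=\tau(H)\ge1$. There is a nonempty multiset $\mathcal J$ of at most $2^{n_1}$ graphs, each with $n_1\le(w+1)\tau$ nodes and $O_w(\tau)$ edges, such that:

1. $\mathrm{gap}_k(H)\ge\mathrm{gap}_{kw}(Z_{\mathcal J})$;
2. every $J\in\mathcal J$ has $V(J)\subseteq V(H)$, and $H-K$ is a star forest for every vertex cover $K$ of $J$.

*Proof.* Call $S\subseteq V(H)$ *feasible* if it is a vertex cover containing all nodes of degree greater than $w$. By Lemma A.3, the minimum size $n_1$ of a feasible set is at most $(w+1)\tau$. Branching on uncovered edges shows that at most $2^{n_1}$ feasible sets have this size.

For feasible $S$, obtain $J_S$ from $H[S]$ by making $N(v)$ a clique for every $v\notin S$. By Lemma A.3, $J_S$ has $O_w(|S|)$ edges. If $K$ is a vertex cover of $J_S$, then $S\setminus K$ is independent in $H$, and every $v\notin S$ has at most one neighbor in $S\setminus K$. So $H-K$ is a star forest.

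Put $L=|E(H)|+w+1$ and $e(S)=\sum_{v\notin S}(L-\deg v)$. Let $e^*$ be the maximum of $e(S)$ over feasible sets, and let $\mathcal J$ consist of the $J_S$ with $e(S)=e^*$. Since $\sum_{v\notin S}\deg v\le|E(H)|<L$, all these sets have size $n_1$.

Given $F$, form $F^{[N]}$ by adding $N^{L-|X|}$ nodes with neighborhood $X$, for every clique $X$ of $F$ with $0\le|X|\le w$. In any embedding of $H$ into $F^{[N]}$, the preimage $S$ of $V(F)$ is feasible, and the restriction to $S$ embeds $J_S$ into $F$. Conversely, each embedding of $J_S$ into $F$ has $(1+o(1))N^{e(S)}$ such extensions as $N\to\infty$. Therefore
$$\lim_{N\to\infty}N^{-e^*}\mathrm{inj}(H,F^{[N]})=Z_{\mathcal J}(F).$$
The construction has rank $w$, so Lemma A.1 completes the proof. ∎

**Completion of the proof.** Fix $k$, and let $\tau=\tau(H)$ be sufficiently large in terms of $k$. By Proposition 3.3, we may assume that $H$ has treewidth at most $w=k-1$. Take $\varepsilon$ and $D$ from Theorem 3.5. All implicit constants below depend only on $k$.

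*Case 1: $h_D(H)<\tau/2$.* Apply Lemma E.1 to $\{H\}$. We obtain at most $2^{\tau/2}$ graphs on $n'\ge\tau/2$ nodes. Each has at most $wn'$ edges and satisfies (1) with constant $D$. Theorem 3.4 gives $\mathrm{gap}_k(H)\ge e^{\Omega(\tau)}$.

*Case 2: $h_D(H)\ge\tau/2$, and $H-K$ is a star forest for some $K$ with $|K|\le\varepsilon\tau$.* Theorem 3.5 gives $\mathrm{gap}_k(H)=\infty$.

*Case 3: there is no such set $K$.* Take $\mathcal J$ from Lemma E.2. Every $J\in\mathcal J$ has $\tau(J)>\varepsilon\tau$. It also has $O(\tau)$ edges, so $h_{D'}(J)\le\varepsilon\tau/2$ for a sufficiently large constant $D'$. Apply Lemma E.1 with $D'$. We obtain $2^{O(\tau)}$ graphs on $n'\ge\varepsilon\tau/2$ nodes, each with $O(\tau)=O(n')$ edges and satisfying (1) with constant $D'$. Theorem 3.4, at order $kw$, gives
$$\mathrm{gap}_k(H)\ge\mathrm{gap}_{kw}(Z_{\mathcal J})\ge\mathrm{gap}_{kw}(Z_{\mathcal J'})\ge e^{\Omega(\tau)}.$$

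These cases are exhaustive, and the theorem follows for a sufficiently small $c_k>0$. ∎
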